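# THE LIMIT PROJECTION OF NON-STATIONARY TWO-STAGE METHODS FOR REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-stage method is applied to a singular system, the numbers of inner iterations influence which solution is obtained. This influence is bounded for irreducible reversible Markov chains, when between $1$ and $Q$ under-relaxed Jacobi or Richardson inner iterations are used in each block and outer step. Let $\pi_y$ be the $y$th diagonal entry of the limit projection for one inner iteration. For every schedule, the same entry lies between $\pi_y^{CQ}$ and $2\pi_y^{(4Q)^{-16}}$, where $C$ depends only on the relaxation parameter. Symmetric examples show that the first exponent cannot be smaller than $Q$, and that the second cannot be larger than $1/Q$. Already with two blocks and $Q=2$, the 1-norm of the projection can grow as a power of the order of the matrix. Without reversibility both bounds fail.

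**Key words.** Two-stage methods, non-stationary methods, singular M-matrices, reversible Markov chains, infinite products of matrices, controlled random walks.

**AMS(MOS) subject classification.** 65F10, 60J10, 15B51.

## 1. Introduction

Consider a consistent singular system
$$Au=b,\qquad A=I-B, \tag{1}$$
where $B$ is an irreducible column stochastic matrix of order $n\ge2$. Let $p>0$ be its stationary distribution and let $D=\operatorname{Diag}(p)$. The chain is *reversible* if $BD$ is symmetric. Symmetric problems, such as a suitably scaled discrete Neumann problem, are of this kind.

Two-stage methods replace the exact solves of a block iteration by inner iterations; see, e.g., Nichols [9] and Frommer and Szyld [5]. For singular systems they were analyzed by Bru, Elsner and Neumann [3], by Migallón, Penadés and Szyld [7], and by Wang [13]. We study the algorithm of [7] with a diagonal inner splitting. Throughout the paper,
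$$A=M-N,\quad M=F-G,\quad N\ge O,\quad N\ne O,\quad G\ge O,$$
and $F$ is a positive diagonal matrix such that, for some $0<\delta\le1/2$,
$$A_{xx}\le(1-\delta)F_{xx},\qquad 1\le x\le n. \tag{2}$$
For $0<\omega<1$, this covers the Jacobi choice $F=\omega^{-1}\operatorname{Diag}(A)$ and the Richardson choice $F=\omega^{-1}I$. The weights $E_1,\dots,E_r$ are nonnegative diagonal matrices with sum $I$. In the Block-Jacobi method, $M$ is the block diagonal part of $A$ and $E_\ell$ selects the $\ell$th block.

A *schedule* prescribes $q(\ell,i)\in\{1,\dots,Q\}$ inner iterations for block $\ell$ in outer step $i$. With $H=F^{-1}G$, the iteration matrix of that step is
$$T^{(i)}=\sum_{\ell=1}^rE_\ell\Big[H^{q(\ell,i)}+\sum_{j=0}^{q(\ell,i)-1}H^jF^{-1}N\Big]. \tag{3}$$

Theorems 3.5 and 3.6 of [7] give conditions under which
$$P=\lim_{k\to\infty}T^{(k)}\cdots T^{(1)}$$
exists and is a projection onto the null space of $A$. If $u^*$ solves (1), the iterates then tend to $u^*+P(u_0-u^*)$. It is also proposed in [7] to compute the columns of $P$, by starting from the columns of the identity. We ask what estimates of $P$ can be added to these theorems.

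In our setting $P_{xy}=p_xw_y/p_y$ for a probability vector $w$, so the diagonal entries $P_{yy}=w_y$ determine $P$. For one inner iteration, $w$ is the probability vector $\pi$ proportional to $Fp$. If the counts do not depend on $i$, then $w_y/\pi_y$ is bounded above and below in terms of $Q$ and $\delta$. We show that no such bound holds for non-stationary schedules. Our main result is that, for every reversible chain and every schedule,
$$\pi_y^{CQ}\le P_{yy}\le 2\,\pi_y^{(4Q)^{-16}},\qquad C=C(\delta). \tag{4}$$
Nothing is assumed about the graph, the spectral gap, or the smallest transition probability. In the other direction, there are symmetric tridiagonal examples with $\pi_y=1/n$ in which $P_{yy}$ has order $n^{-Q}$ for one schedule and $n^{-1/Q}$ for another. Thus the left exponent in (4) is optimal up to the factor $C$. The best right exponent lies between $(4Q)^{-16}$ and $1/Q$, and we do not determine its order.

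The closest earlier results are probabilistic. Saloff-Coste and Zúñiga [11] ask when a time-dependent perturbation of a chain stays within a constant factor of $\pi$, and they show that this can fail for reversible kernels. Their general estimate [11, Proposition 2.13] is exponentially small in $n$. For a walk on $\mathbb Z$ with controlled holding probabilities, Gurel-Gurevich, Peres and Zeitouni [6] prove that the largest probability of being at the origin at a given time decays polynomially, with a nonstandard exponent. They also indicate the analogue for the smallest probability. Related results are due to de la Rue [4] and Alexander [1], and Armstrong and Zeitouni [2] identify the exponents for uniformly elliptic martingales in $\mathbb R^d$. These arguments rely on Euclidean scaling. To our knowledge, (4) is the first estimate of this type for all reversible chains.

Section 2 relates (3) to a stopped Markov chain. The two halves of (4) are proved in Sections 3 and 4, and Section 5 contains the examples.

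## 2. Notation and Preliminaries

We regard vectors as functions on the states, and write $\mathbf 1$ for the vector of ones and $\mathbf 1_y$ for the $y$th column of $I$. Let
$$K=D^{-1}(I-F^{-1}A)D,\qquad W^{(i)}=D^{-1}T^{(i)}D.$$
The matrix $K$ is irreducible and row stochastic, $K_{xx}\ge\delta$, and $\pi^TK=\pi^T$. If $B$ is reversible, then $K$ is self-adjoint for $\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$. The associated norm is $\|\cdot\|$, and the Dirichlet form is
$$\mathcal E_K(f)=\langle f,(I-K)f\rangle=\tfrac12\sum_{x,z}\pi_xK_{xz}(f(x)-f(z))^2.$$
Let $X_0,X_1,\dots$ be the Markov chain with matrix $K$. A function $f\ge0$ is called *$\lambda$-steady*, where $\lambda\ge0$, if $Kf\ge e^{-\lambda}f$.

**Lemma 2.1.** *Let $W$ be any of the matrices $W^{(i)}$.*

*(a) There is a randomized stopping time $1\le\sigma\le Q$ with $Wf(x)=\mathbb E_xf(X_\sigma)$ for all $f$.*

*(b) If $f$ is $\lambda$-steady, then $Wf\ge e^{-(Q-1)\lambda}Kf$.*

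*(c) The products $W^{(k)}\cdots W^{(1)}$ tend to $\mathbf 1w^T$ for a probability vector $w$. Hence $P=pw^TD^{-1}$.*

*Proof.* Write $K=D^{-1}HD+D^{-1}F^{-1}ND$, and label each transition as inner or outer according to these two nonnegative terms. Starting at $x$, choose $\ell$ with probability $(E_\ell)_{xx}$. Stop after the first outer transition or after $q(\ell,i)$ transitions, whichever comes first. By (3), this gives (a).

In (b), $e^{\lambda t}f(X_t)$ is a submartingale, so
$$e^{Q\lambda}Wf(x)\ge\mathbb E_xe^{\lambda\sigma}f(X_\sigma)\ge e^\lambda Kf(x).$$

Every $f\ge0$ is $\ln(1/\delta)$-steady, so $W\ge\delta^{Q-1}K$. Since $K^{n-1}>O$, all products of $n-1$ factors have a common positive lower bound. They therefore contract $\max f-\min f$ uniformly, and (c) follows. □

The norm hypothesis of [7, Theorem 3.6] holds in this setting. Indeed, if $P_i$ is the limit of the powers of $T^{(i)}$, then
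$$(T^{(k)}-P_k)\cdots(T^{(1)}-P_1)=(I-P_k)T^{(k)}\cdots T^{(1)}$$
tends to zero uniformly over schedules. The construction of Rota and Strang [10] then gives the required norm.

**Proposition 2.2.** *If $q(\ell,i)$ does not depend on $i$, then $\delta^Q\pi_y/Q\le w_y\le Q\pi_y$.*

*Proof.* Here $w^TW=w^T$. Let $X_0$ have law $w$, and let $\nu_y$ be the expected number of times $t<\sigma$ with $X_t=y$. Then $\nu^TK=\nu^T-w^T+w^TW=\nu^T$, so $\nu=(\mathbb E\sigma)\pi$. Thus $w_y\le\nu_y\le Q\pi_y$. Also, $y$ is visited before $\sigma$ with probability at least $\nu_y/Q\ge\pi_y/Q$. The chain then stays there for $Q$ steps with probability at least $\delta^Q$. □

Fix a state $y$. Let $\tau$ be the first time $t\ge0$, and $\tau^+$ the first time $t\ge1$, at which $X_t=y$. Put
$$h_t(x)=\mathbb P_x(\tau<t),\qquad v(t)=\mathbb P_y(\tau^+>t),$$
$$V(t)=\sum_{i=0}^{t-1}v(i),\qquad U(t)=\sum_{i=0}^{t-1}(K^i)_{yy},\qquad a(t)=\frac{v(t)}{V(t)}.$$
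The sequences $a(t)$ and $V(t)/t$ are nonincreasing, $V(1)=1$, and $a(t)\le1/t$. The next lemma collects elementary renewal facts.

**Lemma 2.3.** *For integers $s,t\ge1$,*
$$\langle h_t,\mathbf 1\rangle=\pi_yV(t),\qquad t\le U(t)V(t)\le2t, \tag{5}$$
$$\sum_{i\ge s}a(i)\ge\ln\frac1{s\pi_y},\qquad\sum_{i\ge1}a(i)\le\log_2\frac1{\pi_y}. \tag{6}$$
*If the chain is reversible, then also*
$$\|h_t\|^2\ge\pi_yV(t)\big(1-(t-1)a(t)\big),\qquad\mathcal E_K(h_t)\le\pi_yv(t). \tag{7}$$

*Proof.* Decomposing by the last visit to $y$ gives the identity in (5), and also $\sum_{i\le j}(K^i)_{yy}v(j-i)=1$. Summing the latter over $j<t$ and over $j<2t$ gives the inequalities in (5).

In particular $V(t)\to1/\pi_y$. Now (6) follows from $V(i+1)/V(i)=1+a(i)$, from $V(s)\le s$, and from $a\ln2\le\ln(1+a)\le a$ on $[0,1]$.

For a stationary reversible chain, $\|h_t\|^2$ is the probability of visiting $y$ both in $(-t,0]$ and in $[0,t)$. By inclusion and exclusion it equals $\pi_y(2V(t)-V(2t-1))$, which gives the first part of (7). For the second part, $(I-K)h_t$ is nonpositive off $y$ and equals $v(t)$ at $y$. □

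## 3. The Lower Bound

In this section the chain is reversible, and $C$ denotes positive constants that depend only on $\delta$.

We say that $g\ge0$ is *reached from $f\ge0$ at cost $c\ge0$* if there is an $m\ge0$ such that every product of $m$ matrices $W$, with any admissible counts, maps $f$ to a function at least $e^{-Qc}g$. Costs add. If $f\ge e^{-c}g$, then $g$ is reached at cost $c$. If $f$ is $\lambda$-steady, then so is $K^mf$, and by Lemma 2.1(b) it is reached at cost $m\lambda$.

Our aim is to get from $\mathbf 1_y$ to a nearly constant function at cost $C\ln(1/\pi_y)$. For $t\ge1$, define $\lambda_t\ge0$ and $\varphi_t$ by
$$\mathbb E_y[e^{\lambda_t\tau^+};\,\tau^+\le t]=1,\qquad\varphi_t(x)=\mathbb E_x[e^{\lambda_t\tau};\,\tau<t].$$
Then $\varphi_1=\mathbf 1_y$. Call $t$ *good* if $t\,a(t)\le1/2$. All large $t$ are good, since $v$ decays geometrically.

**Lemma 3.1.** *The function $\varphi_t$ is $\lambda_t$-steady, and $\varphi_{t+1}$ is reached from it at cost $2\lambda_t$. If $t$ is good, then $\lambda_t\le2a(t)\le1/t$ and $h_t\le\varphi_t\le eh_t$.*

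*Proof.* We have
$$K\varphi_t(x)=e^{-\lambda_t}\mathbb E_x[e^{\lambda_t\tau^+};\tau^+\le t]=e^{-\lambda_t}\mathbb E_x[e^{\lambda_t\tau};\tau\le t],$$
because both expectations equal one at $x=y$. Since $\lambda_{t+1}\le\lambda_t$, the last expectation dominates both $\varphi_t(x)$ and $\varphi_{t+1}(x)$. This proves the first assertion.

The inequality $e^z\ge1+z$ and the definition of $\lambda_t$ give $\lambda_t(V(t)-tv(t))\le v(t)$. The second assertion follows. □

To cross the integers that are not good, we alternate between smoothing a function and replacing it by a steady minorant. Progress is measured by a concave functional, in the spirit of Nash [8].

**Lemma 3.2.** *Let $L$ be a row stochastic matrix with $L_{xx}\ge\delta$, reversible for a probability vector $\nu>0$. For $g\ge0$, $g\neq0$, put*
$$\Phi(g)=\sum_x\nu_x\sqrt{g(x)},\qquad\mathcal R(g)=\mathcal E_L(g^{1/4})/\Phi(g),$$
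*where $\mathcal E_L$ is formed with $\nu$.*

*(a) $\Phi(Lg)\ge(1+\delta\mathcal R(g))\Phi(g)$.*

*(b) If $\mu>0$ and $\mathcal R(g)\le\mu$, there is a function $0\le g'\le g$ with $\Phi(g')\ge\Phi(g)/2$ and $Lg'\ge e^{-C\mu}g'$.*

*Proof.* Let $\psi=g^{1/4}$. Fix $x$, let $Y$ take the value $\psi(z)$ with probability $L_{xz}$, and put $\rho=(\mathbb EY^4)^{1/4}$. Then
$$2\rho^2(\rho^2-\mathbb EY^2)=\mathbb E(Y^2-\rho^2)^2\ge\rho^2\,\mathbb E(Y-\rho)^2\ge\rho^2\operatorname{Var}Y.$$
For an independent copy $Y'$ we have $\operatorname{Var}Y=\frac12\mathbb E(Y-Y')^2\ge\delta\,\mathbb E(Y-\psi(x))^2$. Hence
$$\sqrt{Lg(x)}-(L\sqrt g)(x)\ge\frac\delta2\sum_zL_{xz}(\psi(z)-\psi(x))^2,$$
which also holds if $\rho=0$. Summing against $\nu$ proves (a).

If $\mu>1/4$, take $g'=g$ in (b). Otherwise, let $\chi$ maximize $2\mu\sum\nu_x\chi(x)^2-\mathcal E_L(\chi)$ over $0\le\chi\le\psi$. Comparison with $\psi$ gives $\sum\nu_x\chi(x)^2\ge\Phi(g)/2$. Where $\chi(x)>0$, the partial derivative of the objective is nonnegative, that is, $L\chi(x)\ge(1-2\mu)\chi(x)$. This inequality is trivial where $\chi(x)=0$. By Jensen's inequality, $g'=\chi^4$ satisfies $Lg'\ge(1-2\mu)^4g'\ge e^{-12\mu}g'$. □

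**Lemma 3.3.** *Let $s$ be good or equal to $1$, and let $t\ge2s$ be good. Then $\varphi_t$ is reached from $\varphi_s$ at cost $C\ln(t/s)$.*

*Proof.* We first localize the chain by a Doob transform. Put $\varphi=\varphi_t$ and $\lambda=\lambda_t\le1/2$, and write $K=\delta I+(1-\delta)K'$. The matrix $K'$ is stochastic and reversible, and
$$K'\varphi\ge(2e^{-\lambda}-1)\varphi\ge e^{-4\lambda}\varphi.$$
On the support of $\varphi$, define
$$L_{xz}=\delta I_{xz}+(1-\delta)\frac{K'_{xz}\varphi(z)}{K'\varphi(x)},\qquad\nu_x=\frac{\pi_x\varphi(x)K'\varphi(x)}Z,\qquad Z=\langle\varphi,K'\varphi\rangle.$$
Lemma 3.2 applies to $L$ and $\nu$. For $g\ge0$, extended by zero outside the support,
$$K(\varphi g)\ge e^{-4\lambda}\varphi\,Lg. \tag{8}$$
Since $e^{-2}\|\varphi\|^2\le Z\le\|\varphi\|^2$, relations (5) and (7) give
$$\tfrac12e^{-2}\pi_yV(t)\le Z\le e^2\pi_yV(t). \tag{9}$$

Let $g_0=h_s^4$, so that $\varphi g_0\le e\varphi_s$. By (7), $\|h_s\|^2\ge\pi_yV(s)/2$. Hölder's inequality $\|h_s\|^6\le\langle h_s,\mathbf 1\rangle^2\langle h_s^4,\mathbf 1\rangle$ then gives $\langle h_s^4,\mathbf 1\rangle\ge\pi_yV(s)/8$. As $h_s\le\varphi\le e$, we obtain
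$$Z\Phi(g_0)\ge\frac{\pi_yV(s)}{8e^2},\qquad Z\mathcal E_L(h_s)\le e^2\mathcal E_K(h_s)\le\frac{e^2\pi_yV(s)}s.$$
Thus $\mathcal R(g_0)\le\mu_0:=8e^4/s$ and $\Phi(g_0)\ge s/(8e^4t)$.

Let $J=\lceil\log_2(t/s)\rceil$ and $\mu_j=2^{-j}\mu_0$, so that $4\lambda\le\mu_J\le C/t$. Given $g_j$ with $\mathcal R(g_j)\le\mu_j$, take $g_j'$ from Lemma 3.2(b). For $j<J$, put $g_{j+1}=L^{m_j}g_j'$, where $m_j\ge0$ is the least integer for which $\mathcal R(g_{j+1})\le\mu_{j+1}$. All these functions are at most one. By Lemma 3.2(a), each $m_j$ is therefore finite, and
$$1\ge\Phi(g_J)\ge2^{-J}\Phi(g_0)\prod_{j<J}(1+\delta\mu_{j+1})^{m_j}.$$
It follows that $\sum_{j<J}m_j\mu_j\le CJ$ and $\Phi(g_J')\ge e^{-CJ}$.

By (8), $\varphi g_j'$ is $C\mu_j$-steady, and $K^{m_j}(\varphi g_j')\ge e^{-m_j\mu_j}\varphi g_{j+1}$. Hence $f=\varphi g_J'$ is reached from $\varphi_s$ at cost $CJ$, and $f$ is $(C/t)$-steady.

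It remains to pass from $f$ to $\varphi_t$. Since $K'\varphi\le2K\varphi\le2eh_{t+1}$, inequality (9) yields
$$\langle f,h_{t+1}\rangle\ge\frac Z{2e}\sum_x\nu_xg_J'(x)\ge\frac Z{2e}\Phi(g_J')^2\ge e^{-CJ}\pi_yV(t).$$
By reversibility, the Markov property at $\tau$, and (5),
$$\pi_y\sum_{i<2t}K^if(y)=\sum_x\pi_xf(x)\sum_{i<2t}(K^i)_{xy}\ge U(t)\langle f,h_{t+1}\rangle\ge e^{-CJ}\pi_yt.$$
So $K^if(y)\ge e^{-CJ}$ for some $i<2t$. Steadiness now gives
$$K^{t+i}f(x)\ge\sum_{j<t}\mathbb P_x(\tau=j)\,K^{t+i-j}f(y)\ge e^{-CJ}\varphi_t(x).$$
The last $t+i<3t$ steps cost at most $C$, and the proof is complete. □

**Theorem 3.4.** *Let $B$ be irreducible and reversible, and let the splittings be as in Section 1. There is a constant $C$, depending only on $\delta$, such that $P_{yy}\ge\pi_y^{CQ}$ for every state $y$ and every schedule with $1\le q(\ell,i)\le Q$.*

*Proof.* Start at $s=1$. If $s$ and $s+1$ are both good, pass to $\varphi_{s+1}$ by Lemma 3.1. Otherwise jump, by Lemma 3.3, to the least good $t\ge2s$. Continue in the same way, and let $\Sigma=\sum_{i\ge1}a(i)$. The single steps cost at most $4\Sigma$ in total.

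At a jump, $s$ or $s+1$ is not good, so $a(s)\ge1/(4s)$ and $\sum_{s/2<i\le s}a(i)\ge1/8$. These ranges are disjoint for different jumps, so there are at most $8\Sigma$ jumps. Moreover, no integer in $[2s,t)$ is good, so
$$\ln(t/s)\le\ln2+2\sum_{2s\le i<t}a(i).$$
These ranges are disjoint as well. The total cost is therefore at most $C\Sigma$, which is at most $C\ln(1/\pi_y)$ by (6).

Thus, for arbitrarily large $t$, some product $W^{(k)}\cdots W^{(1)}$ maps $\mathbf 1_y$ to a function at least $\pi_y^{CQ}h_t$. Further factors cannot decrease its minimum, and $h_t\to\mathbf 1$. □

## 4. The Upper Bound

The chain is again reversible. Apply the stopping rules of the outer steps $k,k-1,\dots,1$ in succession, and let $\kappa_t$ be the number of these steps not completed by time $t$. If $\Theta$ is the first zero of $\kappa$, then
$$(W^{(k)}\cdots W^{(1)})_{yy}=\mathbb P_y(X_\Theta=y).$$

More generally, let $X$ be Markov with matrix $K$ with respect to a discrete filtration $(\mathcal F_t)$. A *countdown* is an adapted process $\kappa_t$ of nonnegative integers, with $\kappa_0$ given and first zero $\Theta$, such that
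$$\kappa_t-\kappa_{t+1}\in\{0,1\},\qquad\Theta-t\le Q\kappa_t\quad(t\le\Theta).$$
The process above is a countdown. Conditionally on the history up to a stopping time not exceeding $\Theta$, the rest of a countdown is again one.

Put $m=4Q$. The *level* of an integer $\kappa$ is the least $j\ge0$ with $\kappa\le2m^j$. Let $\Gamma_j$ be the supremum of $\mathbb P_y(X_\Theta=y)$ over countdowns for which $\kappa_0$ has level $j$. Then $w_y\le\limsup_j\Gamma_j$.

Each early visit to $y$ risks starting an excursion that outlasts the countdown. We show that a reversible chain cannot reliably avoid such visits and still arrive on time.

Fix a countdown of level $j\ge2$, with $X_0=y$. For $0\le i\le j-2$, let $t_i=m^{i+1}$, and let $\sigma_i$ be the first multiple of $m^i$ at which $\kappa\le2m^i$. Then $m^i<\kappa_{\sigma_i}\le2m^i$, and consequently
$$m^{j-1}\le\sigma_{j-2}<\Theta\le\tfrac12m^{j+1},\qquad\Theta-\sigma_i\le\tfrac12t_i, \tag{10}$$
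$$\tfrac12t_i\le\sigma_i-\sigma_{i+1}\le\tfrac12t_{i+1}\qquad(i\le j-3). \tag{11}$$

Let $\mathcal A$ be the event that $y$ is visited during $[\sigma_{j-2},\Theta]$. Let $\tau'$ be the first such visit, with $\tau'=\infty$ off $\mathcal A$. On $\mathcal A$, write the level of $\kappa_{\tau'}$ as $j-k$, where $k$ is random and $2\le k\le j$. Finally, put $\varepsilon=m^{-12}$ and
$$S_i=\{x\ne y:\ h_{2t_i}(x)<(1+\varepsilon)h_{t_i}(x)\},$$
and let $\Lambda$ be the number of indices $0\le i\le j-3$ with $\sigma_i<\tau'$ and $X_{\sigma_i}\notin S_i$.

**Lemma 4.1.** *With this notation:*

*(a) $\mathbb P(\mathcal A^c)\ge m^{j-1}a(m^{j+1})$.*

*(b) $\mathbb E[(1+\varepsilon)^\Lambda;\mathcal A]\le1$.*

*(c) $\mathbb P(\mathcal A,\ k=l,\ \Lambda\le l/4)\le m^{-l}$ for $l\ge13$.*

*Proof.* (a) For $t<m^{j-1}$, consider the event that $X_t=y$ and that there is no return in the next $m^{j+1}$ steps. These events are disjoint, and each excludes $\mathcal A$ by (10). Their total probability is $U(m^{j-1})v(m^{j+1})$, and (5) gives the bound.

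(b) Let $\Lambda_i$ count those indices in $\Lambda$ that are smaller than $i$. We claim that, on $\{\tau'>\sigma_i\}$,
$$\mathbb E[(1+\varepsilon)^{\Lambda_i};\mathcal A\mid\mathcal F_{\sigma_i}]\le h_{t_i}(X_{\sigma_i}).$$
For $i=0$ this follows from (10). Assume it for $i$, and condition on $\mathcal F_{\sigma_{i+1}}$, with $\tau'>\sigma_{i+1}$. By the definition of $S_i$, the expectation for $i+1$ is at most
$$\mathbb P(\tau'\le\sigma_i)+\mathbb E[h_{2t_i}(X_{\sigma_i});\,\tau'>\sigma_i].$$
This is the conditional probability of a visit to $y$ in $(\sigma_{i+1},\sigma_i+2t_i)$. By (11) and $m\ge4$, we have $\sigma_i+2t_i\le\sigma_{i+1}+t_{i+1}$, which proves the claim. Now take $i=j-2$, and note that $\Lambda=0$ if $\tau'=\sigma_{j-2}$.

(c) Let $\hat K$ be $K$ with row and column $y$ replaced by zeros. It is a self-adjoint contraction. Let $\Pi_i$ be multiplication by the indicator of $S_i$. On $S_i$ the function $h_{t_i}$ is positive, and
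$$\hat K^{t_i}h_{t_i}\le h_{2t_i}-h_{t_i}\le\varepsilon h_{t_i}.$$
So the nonnegative matrix $\Pi_i\hat K^{t_i}\Pi_i$ has spectral radius at most $\varepsilon$. Since $t_i$ is even, for every $s\ge t_i/2$,
$$\|\hat K^s\Pi_i\|^2\le\|\hat K^{t_i/2}\Pi_i\|^2=\|\Pi_i\hat K^{t_i}\Pi_i\|\le\varepsilon. \tag{12}$$

We may assume $l\le j$. Put $i_0=j-l+1$. On the event in (c), $\kappa_{\sigma_{i_0}}>\kappa_{\tau'}$. Hence the chain avoids $y$ during $[\sigma_{j-2},\sigma_{i_0}]$, and then visits it in fewer than $t_{i_0}$ steps. Also, $X_{\sigma_i}\in S_i$ for at least $l-3-l/4\ge l/2$ of the $l-3$ indices $i_0\le i\le j-3$.

We take a union bound over this set of indices and over the values of $\sigma_{j-2},\dots,\sigma_{i_0}$. By (10) and (11), the number of choices is at most
$$2^{l-3}\cdot\tfrac12m^3\cdot(\tfrac12m^2)^{l-3}=\tfrac12m^{2l-3}.$$
For each choice the times are deterministic. By (11) and (12), the stated conditions on the path have probability at most $\|\eta\|\,\varepsilon^{l/4}\|h_{t_{i_0}}\|$, where $\eta(x)=(K^s)_{yx}/\pi_x$ and $s\ge t:=m^{j-1}$ is the value of $\sigma_{j-2}$.

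Return probabilities at even times are nonincreasing, so by (5),
$$\|\eta\|^2=\frac{(K^{2s})_{yy}}{\pi_y}\le\frac{U(2t)}{t\pi_y}\le\frac4{\pi_yV(2t)},\qquad\|h_{t_{i_0}}\|^2\le\pi_yV(2t).$$
Each choice thus contributes at most $2m^{-3l}$, and (c) follows. □

**Theorem 4.2.** *Under the hypotheses of Theorem 3.4, $P_{yy}\le2\pi_y^{(4Q)^{-16}}$.*

*Proof.* Let $\alpha_i=m^ia(m^i)$, so that $\alpha_i\le1$ and $\alpha_{i+1}\le m\alpha_i$. Put $d_i=\alpha_{i+12}$ for $i\ge2$ and $d_i=0$ for $i\le1$. Define
$$\Delta(j,l)=d_{j-l+1}+\dots+d_j\le l,\qquad\zeta_j=\sum_{l\ge13}2^{-l}\Delta(j,l),\qquad\theta=m^{-14}.$$
For a countdown of level $j\ge2$, let $\beta=\mathbb P(\mathcal A^c)$. We estimate $\mathbb E[e^{\theta\Delta(j,k)}-1;\mathcal A]$ in three parts.

If $k\le12$, then $\Delta(j,k)\le m^{12}\alpha_{j+1}/3\le m^{14}\beta/3$ by Lemma 4.1(a). This part contributes at most $e^{\beta/3}-1\le\beta/2$.

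If $\Lambda>k/4$, then, since $8\theta\le\ln(1+\varepsilon)$,
$$e^{\theta\Delta(j,k)}-1\le e^{4\theta\Lambda}-1\le\tfrac12\big((1+\varepsilon)^\Lambda-1\big).$$
By Lemma 4.1(b), this part also contributes at most $\beta/2$.

By Lemma 4.1(c), the remaining part contributes at most $\sum_{l\ge13}m^{-l}\theta\Delta(j,l)e^{\theta l}\le\theta\zeta_j$. Adding $\mathbb P(\mathcal A)=1-\beta$, we get
$$\mathbb E[e^{\theta\Delta(j,k)};\mathcal A]\le1+\theta\zeta_j\le e^{\theta\zeta_j}. \tag{13}$$

We now show by induction that
$$\Gamma_j\le b_j:=\exp\Big(-\theta\sum_{i\le j}(d_i-\zeta_i)\Big).$$
For $j\le1$ we have $b_j=1$. For $j\ge2$, the event $X_\Theta=y$ implies $\mathcal A$. Conditioning at $\tau'$ and using (13),
$$\mathbb P_y(X_\Theta=y)\le\mathbb E[b_{j-k};\mathcal A]\le b_je^{-\theta\zeta_j}\mathbb E[e^{\theta\Delta(j,k)};\mathcal A]\le b_j.$$

Finally, $\sum_j\zeta_j=\big(\sum_{l\ge13}l2^{-l}\big)\sum_id_i\le\frac12\sum_id_i<\infty$, and by (6),
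$$\sum_id_i=\sum_{i\ge14}\alpha_i\ge\frac1m\sum_{t\ge m^{14}}a(t)\ge\frac1m\ln\frac1{m^{14}\pi_y}.$$
Hence $w_y\le(m^{14}\pi_y)^{1/(2m^{15})}\le2\pi_y^{m^{-16}}$. □

## 5. Examples for the Block-Jacobi Method

In this section $B$ is doubly stochastic and $F=I$. Thus $\pi_y=1/n$, $P=\mathbf 1w^T$, and $\|P\|_1=n\max_yw_y$. By Proposition 2.2, $\|P\|_1\le Q$ whenever the counts do not depend on the outer step.

The first construction gains or loses a small factor on each of many time scales, as do the controls in [6]. Here the scales are separated, so the factors can be computed exactly.

**Theorem 5.1.** *Let $2\le r\le n$, and take as blocks the residue classes modulo $r$. Let $A_\epsilon$ be the Laplacian of the path $1,\dots,n$ with weight $\epsilon^{2k}$ on the edge $\{k,k+1\}$. For any $q',q''\in\{1,\dots,Q\}$ there are schedules for which*
$$\lim_{\epsilon\to0}P_{11}=\prod_{k=1}^{n-1}\Big(1-\frac{q''}{n_kq''+(k+1-n_k)q'}\Big),\qquad n_k=\Big\lceil\frac{k+1}r\Big\rceil. \tag{14}$$

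*Proof.* For small $\epsilon$, the matrix $I-A_\epsilon$ is symmetric and stochastic, and (2) holds with $\delta=1/2$. Neighboring states lie in different blocks, so $M$ is diagonal and (3) becomes $I-RA_\epsilon$. Here $R$ is diagonal, and $R_{xx}=\sum_{j<q_x}(1-M_{xx})^j\to q_x$, where $q_x$ is the count in the block of $x$.

The schedule has stages $k=1,\dots,n-1$, after which it is arbitrary. Stage $k$ lasts $\lceil\epsilon^{-2k-1}\rceil$ outer steps. It uses $q'$ in the block containing $k+1$, and $q''$ in the other blocks.

Let $A_k$ be the Laplacian of the first $k$ edges. The matrices $I-RA_\epsilon$ and $I-RA_k$ are row stochastic and differ by $O(\epsilon^{2k+2})$. Their powers over stage $k$ therefore differ by $O(\epsilon)$.

On the first $k+1$ states, $I-RA_k$ is self-adjoint for the weights $1/R_{xx}$. Apart from the simple eigenvalue one, its spectrum lies in $[0,1-c\epsilon^{2k}]$, with $c>0$ independent of $\epsilon$. In the limit, stage $k$ thus replaces the first $k+1$ entries of a vector by their mean with weights $1/q_x$, and fixes the other entries.

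Start from $\mathbf 1_1$. In the limit, before stage $k$ the first $k$ entries are equal and the rest vanish. Exactly $n_k$ of the first $k+1$ states have count $q'$, so the stage multiplies the common value by the $k$th factor in (14). After the last stage all entries tend to the product, and $w_1$ lies between their minimum and maximum. □

For $r=n$, the choices $(q',q'')=(1,Q)$ and $(Q,1)$ give, respectively,
$$\binom{n+Q-1}Q^{-1}\le Q!\,n^{-Q}\qquad\text{and}\qquad\prod_{k=1}^{n-1}\Big(1+\frac1{kQ}\Big)^{-1}\ge(en)^{-1/Q}.$$
For fixed $r$, the $k$th factor in (14) is $1-\gamma/k+O(k^{-2})$, where $\gamma=rq''/(q''+(r-1)q')$. The product then has order $n^{-\gamma}$. For $r=2$ and $\{q',q''\}=\{1,2\}$, the two values of $\gamma$ are $2/3$ and $4/3$. This proves the following.

**Corollary 5.2.** *Even for symmetric tridiagonal matrices, and with multiplicative constants depending on $Q$, the exponent in Theorem 3.4 cannot be smaller than $Q$, and the exponent in Theorem 4.2 cannot be larger than $1/Q$. With two blocks and $Q=2$, one can have $\|P\|_1\ge cn^{1/3}$ for an absolute constant $c>0$.*

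The same exponents occur with relaxed Jacobi inner iterations and nondiagonal blocks. Given $0<\omega<1$, replace each state by two copies in the same block, and take
$$A'=A_\epsilon\otimes I_2+\big(\omega I-\operatorname{Diag}(A_\epsilon)\big)\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
Then $A'$ is symmetric and $F=I=\omega^{-1}\operatorname{Diag}(A')$. Vectors that agree on the two copies evolve as before. By symmetry, each copy of state 1 has diagonal entry $P_{11}/2$ in the new projection.

Next we show that reversibility is needed for both halves of (4). The schedule rotates around a cycle; compare the wave-like chains of [12].

**Proposition 5.3.** *Let $n\ge4$ be even, index the states by $\mathbb Z_n$, and let $B_{xx}=3/5$ and $B_{x,x+1}=2/5$. With blocks of order one and $Q=2$, there is a periodic schedule for which*
$$P_{00}\ge1/3,\qquad P_{n/2,n/2}\le(2/3)^{n-1}.$$

*Proof.* Take residues modulo $2n$ in $(-n,n]$. Let $q(x,i)=2$ if the residue of $2x+i$ is negative, and let $q(x,i)=1$ otherwise. In one outer step, the stopped chain advances with probability $2/5$ if $q=1$, and with probability $16/25$ if $q=2$.

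Run the steps $k,k-1,\dots,1$ from state $0$, with $k$ a multiple of $2n$. When $i$ steps remain and the state is $x$, let $Y$ be the residue of $2x+i$. Each step changes $|Y|$ by one. If $Y\ne0$, the change is a decrease with probability at least $3/5$.

Let $\xi$ be the walk on $\{0,1,\dots\}$ that starts at $0$, is reflected there, and otherwise steps down with probability $3/5$ and up with probability $2/5$. Since $|Y|$ and $\xi$ have the same parity, they can be coupled so that $|Y|\le\xi$. The invariant law of $\xi$ gives mass $1/6$ to $0$ and mass $\frac5{18}(2/3)^{i-1}$ to $i\ge1$. Along even times, therefore, $\mathbb P(\xi=0)\to1/3$ and $\mathbb P(\xi\ge n)\to(2/3)^{n-1}$. At the end $Y$ is the residue of $2x$, and both bounds follow. □

We end with a remark on stationary distributions. For an irreducible chain and $b=0$, normalizing the limit removes its dependence on the schedule. This is no longer so when the initial vector meets several closed classes. Take two disjoint copies of the chain in Theorem 5.1, each with $r=n$, and put equal mass on their first states. One inner iteration preserves the equality of the two masses, and counts independent of $i$ keep their ratio bounded in terms of $Q$. If the copies use the schedules with $(q',q'')=(Q,1)$ and $(1,Q)$, the method still converges to a multiple of a stationary distribution, but for small $\epsilon$ the ratio of the two masses has order $n^{Q-1/Q}$.
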